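# How Many Switches and Operating Points Determine an LPV State-Space Representation with Affine Dependence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how simple scheduling signals can be if they are to distinguish all linear parameter-varying state-space representations with affine dependence and at most $n$ states. The data are exact, and the inputs, the switching times and the number of experiments are unrestricted. The realization theory of Petreczky, Tóth and Mercère implies that piecewise-constant signals with $2n$ switches and $\min\{n_p+1,2n+1\}$ operating points suffice, where $n_p$ is the number of scheduling variables. We determine how far these numbers can be lowered. For every scheduling set with full affine hull, the least sufficient number of switches is exactly one of
$$2n,\qquad n,\qquad \lfloor(4n+1)/5\rfloor,\qquad \lfloor(3n+1)/4\rfloor,\qquad \lfloor(2n+1)/3\rfloor,$$
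and a geometric criterion decides which one. If the set is also irreducible, for example convex, then the least sufficient number of operating points per signal is exactly $\min\{n_p+1,\lceil\log_2(n+2)\rceil\}$. The results hold in discrete and in continuous time. The lower bounds come from explicit single-input single-output systems.

## I. Introduction

A *linear parameter-varying* (LPV) model is a linear system whose coefficients depend on an external signal, the *scheduling variable*. Such models are identified either from local experiments, in which this signal is frozen at an operating point, or from global experiments, in which it moves. Local experiments are easier to perform, but they do not determine the model: two models may have the same frozen transfer functions and still respond differently to a varying signal [2], [3]. It is therefore natural to ask how much variation is needed. How often must the scheduling signal switch during an experiment, and how many operating points must it visit?

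For state-space representations with affine dependence (LPV-SSAs), upper bounds follow from the realization theory of Petreczky, Tóth and Mercère [1]. They reduce an LPV-SSA with $n_p$ scheduling variables to a linear switched system with $n_p+1$ modes, to which [4] applies. By [1, Theorem 8], a model with at most $n$ states is determined by its sub-Markov parameters $C_iA_{s_m}\cdots A_{s_1}B_j$ with $m\le 2n-1$. Hence $2n$ switches and $\min\{n_p+1,2n+1\}$ operating points per signal are enough. The shape of the scheduling set plays no role in this argument, provided that the set contains an affine basis [1, Lemma 2].

In this paper we show that both bounds are optimal when the scheduling set is just an affine basis, and that they can be improved for larger sets. We compute the least sufficient number of switches for every $n$ and every scheduling set admitted in [1]. Exactly five formulas occur. For irreducible sets, which include all sets with nonempty interior, we also compute the least sufficient number of operating points, and it is at most logarithmic in $n$. For example, two inequivalent models with 1000 states, scheduled over a box, can always be distinguished by a signal that visits ten points, however large $n_p$ is. If $n_p\ge 9$, nine points are not always enough.

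The closest earlier work is that of Sontag, Wang and Megretski [5]. They show that constant inputs do not identify generic bilinear systems, whereas pulses of varying width do. Our results concern all systems of a given order. Mason and Girard [6] study the shortest single switching sequence that makes a switched system controllable, which is a different problem. To our knowledge, no worst-case bounds better than those implied by [1] and [4] were known for the questions considered here.

Several of our tools are classical. The subspaces used to count switches come from the reachability theory of switched systems [7]. Bounding the number of states by a sum of ranks is the method of Nisan [8], who used it to prove a $2^k$ bound for the noncommutative determinant. Lemma 3 below extends that bound to every function whose support is symmetric and uses all letters. Logarithmic bounds of another kind, called rank concentration, appear in identity testing [9]. The examples are built from Koszul complexes, matrix factorizations [10] and Clifford algebras.

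Section II fixes the notation and Section III formulates the problem. Section IV states the results, and the Appendix contains their proofs.

## II. Notation

We write $[k]=\{1,\dots,k\}$. A *word* over a set is a finite sequence of its elements. Every nonempty word can be written uniquely as $b_0^{l_0}\cdots b_s^{l_s}$ with $l_i\ge1$ and $b_i\ne b_{i+1}$. We then say that it has $s+1$ *runs* and $s$ *switches*.

In continuous time (CT), the time axis is $\mathbb T=[0,\infty)$ and $\xi$ denotes differentiation. In discrete time (DT), $\mathbb T=\mathbb N$ and $\xi$ denotes the forward shift.

An *affine function* is a polynomial of degree at most one on $\mathbb R^{n_p}$, possibly constant. An *affine matrix* is a matrix of affine functions. We write $f\equiv0$ if $f$ is the zero polynomial, and $Z(f_1,\dots,f_r)$ for the set of common real zeros of $f_1,\dots,f_r$. An *independent pair* consists of two linearly independent affine functions. For such a pair $(a,b)$ and affine functions $\ell,\ell'$, homogenization and unique factorization give
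$$a\ell+b\ell'\equiv0\ \Longrightarrow\ (\ell,\ell')=\gamma\,(-b,a)\ \text{ for some }\gamma\in\mathbb R.\tag{1}$$

A nonempty subset of a Euclidean space is *irreducible* if a product of two polynomials vanishes on it only when one of the factors does. Sets with nonempty interior are irreducible, and so are real-analytic images of connected open sets.

Cartesian products of irreducible sets are irreducible. Indeed, suppose that $fg$ vanishes on $S\times S'$, while $f(s_1,t_1)\ne0$ and $g(s_2,t_2)\ne0$. Irreducibility of $S'$ gives $f(s,t_1)g(s,t_2)=0$ for all $s\in S$, which contradicts irreducibility of $S$.

## III. Preliminaries

An LPV-SSA is a system
$$\xi x(t)=A(p(t))x(t)+B(p(t))u(t),\qquad y(t)=C(p(t))x(t),\tag{2}$$
where $A,B,C$ are affine matrices and $p(t)\in\mathbb P\subseteq\mathbb R^{n_p}$, $n_p\ge1$. Its *dimension* is that of $x(t)$. As in [1], we omit the feedthrough term, and *we assume throughout that $\mathbb P$ contains an affine basis of $\mathbb R^{n_p}$*. In particular, a nonzero polynomial in several points of $\mathbb R^{n_p}$ that is affine in each point is nonzero at some tuple of points of this basis.

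Inputs and scheduling signals are piecewise continuous in CT and arbitrary in DT. The sets of these signals are $\mathcal U$ and $\mathcal P$. An initial state $x_{\mathrm o}$ induces the *input-output function* $(u,p)\mapsto y$ on $\mathcal U\times\mathcal P$.

**Definition 1 (Determining class).** Let $n\ge1$. A class $\mathcal C\subseteq\mathcal P$ is *$n$-determining* if any two input-output functions of LPV-SSAs of dimension at most $n$ that agree on $\mathcal U\times\mathcal C$ are equal.

**Definition 2 (Switches and operating points).** Let $\mathcal P_{s,k}$ be the class of right-continuous piecewise-constant signals in $\mathcal P$ that change value at most $s$ times and take at most $k$ distinct values. The index $\infty$ means that the corresponding number is only required to be finite. Put
$$s_{\mathbb P}(n)=\min\{s\mid \mathcal P_{s,\infty}\text{ is $n$-determining}\},\qquad k_{\mathbb P}(n)=\min\{k\mid \mathcal P_{\infty,k}\text{ is $n$-determining}\}.$$

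Note that different signals of $\mathcal P_{s,k}$ may visit different points of $\mathbb P$.

## IV. Main results

We first treat the number of switches and then the number of operating points. The upper bounds hold for any numbers of inputs and outputs and for any initial states. The lower bounds are attained by single-input single-output systems started at zero.

### A. The number of switches

**Definition 3 (Type of a scheduling set).** In the conditions below, $\ell_1,\ell_2,\ell_3$ range over nonzero affine functions, $(a,b)$ and $(a',b')$ over independent pairs, and $Q$ over $2\times2$ affine matrices with $\det Q\not\equiv0$. A condition holds if it is satisfied for some choice of these data.

- **(C1)** $\mathbb P\subseteq Z(\ell_1\ell_2)$.
- **(C2)** $\mathbb P\subseteq Z(\ell_1\ell_2\ell_3)$ or $\mathbb P\subseteq Z(\det Q)$.
- **(C3)** $\mathbb P\subseteq Z(\ell_1\ell_2)\cup Z(a,b)\cup Z(a',b')$.
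- **(C4)** $\mathbb P\subseteq Z(\ell_1\ell_2\ell_3)\cup Z(a,b)$ or $\mathbb P\subseteq Z(\det Q)\cup Z(a,b)$.

The *type* of $\mathbb P$ is the number of the first condition that holds. It is 5 if none holds.

**Theorem 1 (Number of switches).** *In both CT and DT, and for every $n\ge1$, the number $s_{\mathbb P}(n)$ is given by the following table.*

| Type of $\mathbb P$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $s_{\mathbb P}(n)$ | $2n$ | $n$ | $\lfloor(4n+1)/5\rfloor$ | $\lfloor(3n+1)/4\rfloor$ | $\lfloor(2n+1)/3\rfloor$ |

The proof is given in the Appendix. Thus the bound $2n$ obtained from [1] is optimal precisely when two hyperplanes cover $\mathbb P$, and no scheduling set allows fewer than $\lfloor(2n+1)/3\rfloor$ switches.

**Example 1.** All five types occur.

1. The set of vertices of a box has type 1.
2. The unit circle in $\mathbb R^2$ has type 2, since $p_1^2+p_2^2-1=\det\begin{bmatrix}p_1-1&-p_2\\ p_2&p_1+1\end{bmatrix}$.
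3. The union of two parallel planes in $\mathbb R^3$ and two skew lines crossing them has type 3. A quadric containing both planes is their union, and a third plane cannot contain both lines.
4. A circle together with its center has type 4. No conic contains this set, and finitely many lines do not cover it.
5. Every set with nonempty interior has type 5.

If $n_p=1$, a set of two levels has type 1, a set of three levels has type 2, and every larger set has type 5. Four levels therefore need no more switches than a whole interval.

An irreducible $\mathbb P$ cannot be covered by finitely many hyperplanes. It has type 2 if it lies in some $Z(\det Q)$, and type 5 otherwise.

### B. The number of operating points

Put $\kappa(n)=\lceil\log_2(n+2)\rceil=1+\lfloor\log_2(n+1)\rfloor$.

**Theorem 2 (Number of operating points).** *The following hold in both CT and DT, for every $n\ge1$.*

*(a) For every $\mathbb P$ and $1\le k\le n_p$, there are two LPV-SSAs of dimension $2^k-1$ whose zero-state input-output functions are different, but agree whenever the range of $p$ lies in an affine subspace of dimension $k-1$. Hence $k_{\mathbb P}(n)\ge\min\{n_p+1,\kappa(n)\}$.*

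*(b) If $\mathbb P$ is irreducible, then*
$$k_{\mathbb P}(n)=\min\{n_p+1,\kappa(n)\}.$$
*Moreover, the class $\mathcal P_{s,k}$ with $s=s_{\mathbb P}(n)$ and $k=\kappa(n)$ is $n$-determining.*

*(c) If $\mathbb P$ is an affine basis, then $k_{\mathbb P}(n)=\min\{n_p+1,2n+1\}$.*

The proof is given in the Appendix. Suppose, for instance, that $\mathbb P$ has nonempty interior and $n_p+1\ge\kappa(n)$. Then the two theorems say that $\mathcal P_{s,k}$ is $n$-determining if and only if
$$3s\ge 2n-1\qquad\text{and}\qquad 2^k\ge n+2.$$

**Example 2.** Let $n_p=2$ and $v=(1,p_1,p_2)^\top$. Consider the two three-state systems
$$\xi x=\pm\,v\times x+vu,\qquad y=v^\top x,\qquad x(0)=0.$$
If $p$ moves along a line, then $v$ stays in a plane through the origin. The reflection in that plane transforms one system into the other, so their outputs coincide. However, their sub-Markov parameters $C_2A_1B_0=\mp1$ differ. Three operating points are therefore needed to distinguish them.

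Since $\kappa(n)$ does not depend on $n_p$, the results extend to nonlinear static dependence.

**Corollary 1 (Analytic dependence).** *Consider two initialized systems of the form (2), of dimension at most $n$, whose matrices are real-analytic on a connected open set $\Omega\subseteq\mathbb R^d$. Suppose that their outputs agree for all inputs and all piecewise-constant scheduling signals with at most $n$ switches and at most $\kappa(n)$ values. Then they agree for all piecewise-constant scheduling signals. Neither number can be lowered, even for $d=1$ and polynomial dependence.*

**Remark 1 (Choice of the points).** If $\mathbb P$ has nonempty interior, the proof of Theorem 2 shows that, for a given inequivalent pair, almost every choice of $\kappa(n)$ operating points works. The exceptional choices depend on the pair, as part (c) illustrates.

**Remark 2 (Stability and regularity).** If $\mathbb P$ is bounded, all the examples behind the lower bounds can be taken quadratically stable and, in DT, with $A(q)$ invertible for all $q\in\mathbb P$. It suffices to replace $A$ by $\varepsilon A-I$ in CT and by $\varepsilon A+\frac12I$ in DT, with small $\varepsilon>0$. This preserves the invariant subspaces and involutions used in the proofs, and it multiplies the distinguishing product by a power of $\varepsilon$.

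**Remark 3 (Revealing trajectories).** The logarithmic bound relies on using a family of signals. It fails for the single revealing trajectory of [1, Theorem 5]. The system with $A=I$, $B=0$ and $C(q)=(1,q^\top)$ is observable and has dimension $n=n_p+1$, but it is unobservable along every signal that visits fewer than $n$ points.

## V. Conclusions

We have found the exact worst-case number of switches needed to determine an LPV-SSA for every scheduling set containing an affine basis. We have also found the exact number of operating points for irreducible sets and for affine bases. We have not determined $k_{\mathbb P}(n)$ for other sets, nor whether the two minima can be attained simultaneously when $n_p+1<\kappa(n)$. The effect of measurement noise also remains to be studied.

## Appendix: Proof of the main results

### A. From signals to words

For a system (2) with initial state $x_{\mathrm o}$ and a word $w=q_1\cdots q_m$ over $\mathbb P$, put
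$$g(w)=C(q_m)A(q_{m-1})\cdots A(q_1)x_{\mathrm o},\qquad h(w)=C(q_m)A(q_{m-1})\cdots A(q_2)B(q_1).$$
We set $g(w)=0$ if $m=0$, and $h(w)=0$ if $m\le1$.

**Lemma 1.** *If $g$ and $h$ vanish on all words, then the input-output function is zero. If $g(w)\ne0$ or $h(w)\ne0$ for $w=b_0^{l_0}\cdots b_s^{l_s}$, then the output is nonzero for some input and some scheduling signal that takes the successive values $b_0,\dots,b_s$.*

*Proof.* The state stays in the smallest subspace that contains $x_{\mathrm o}$ and every $\operatorname{Im}B(q)$ and is invariant under every $A(q)$, $q\in\mathbb P$. If $g$ and $h$ vanish, every $C(q)$ is zero on this subspace. This proves the first claim.

For the second claim in DT, let $p$ spell out $w$ and then stay constant. At time $m-1$, the free response is $g(w)$ and the coefficient of $u(0)$ is $h(w)$.

In CT, apply $b_0,\dots,b_s$ for durations $t_0,\dots,t_s>0$, and keep $b_s$ afterwards. Suppose that the output is zero for all durations and inputs. Taking first $u=0$ and then pulses concentrated near time zero, we obtain
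$$C(b_s)e^{t_sA(b_s)}\cdots e^{t_0A(b_0)}\begin{bmatrix}x_{\mathrm o}&B(b_0)\end{bmatrix}=0.$$
By analyticity, all Taylor coefficients at $t_0=\dots=t_s=0$ vanish. Up to nonzero factors, these include $g(w)$ and $h(w)$. ∎

A *series of size $N$* is a function on words over $\mathbb P$ of the form
$$c(q_1\cdots q_m)=\lambda M(q_m)\cdots M(q_1)z,\qquad \lambda z=0,\tag{3}$$
where $M$ is an $N\times N$ affine matrix, $\lambda$ is a constant row and $z$ is a constant column.

Consider two LPV-SSAs of dimension at most $n$ with different input-output functions. The difference of these functions is realized by an LPV-SSA of dimension at most $2n$. By Lemma 1, some entry $c$ of its $g$ or $h$ is a nonzero function. This entry is a series of size at most $2n+2$. To see this, take
$$M=\begin{bmatrix}0&0&0\\ Be_j&A&0\\ 0&e_i^\top C&0\end{bmatrix},\qquad \lambda=\begin{bmatrix}0&0&1\end{bmatrix},$$
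where $e_i,e_j$ are standard basis vectors, and let $z$ be $(1,0,0)^\top$ or $(0,x_{\mathrm o}^\top,0)^\top$.

By Lemma 1, the upper bounds follow once we find a word with few switches, or few distinct letters, on which $c$ is nonzero.

### B. Upper bound on the number of switches

**Lemma 2.** *Let $c$ be a nonzero series of size at most $2n+2$, and let $\sigma$ be the least number of switches of a word $w$ with $c(w)\ne0$. Then $\sigma$ is at most the number given in Theorem 1.*

*Proof.* We may assume $\sigma\ge1$.

**Step 1: a filtration.** Let $R_i$ be the span of the vectors $M(q_m)\cdots M(q_1)z$ over words with at most $i$ runs, and let $R_{-1}=0$. Then $\lambda$ vanishes on $R_\sigma$ but not on $R_{\sigma+1}$. We have $M(q)R_i\subseteq R_{i+1}$ for $q\in\mathbb P$, and hence for all $q\in\mathbb R^{n_p}$.

Choose complements $R_i=R_{i-1}\oplus G_i$ and put $d_i=\dim G_i$. Let $F_i:G_i\to G_{i+1}$ and $H_i:G_i\to G_i$ be the corresponding blocks of $M$. They are affine matrices.

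If $F_i\equiv0$ for some $0\le i\le\sigma$, then $R_i$ is invariant under every $M(q)$. This gives $R_{\sigma+1}=R_\sigma$, which is false. So $F_0,\dots,F_\sigma$ are nonzero. In particular $d_0,\dots,d_{\sigma+1}\ge1$, and
$$d_1+\dots+d_\sigma\le2n.\tag{4}$$

Fix $1\le i\le\sigma$ and abbreviate $G=G_i$, $E=F_{i-1}$, $H=H_i$, $F=F_i$. For $q\in\mathbb P$, the smallest $M(q)$-invariant subspace containing $R_{i-1}$ lies in $R_i$. It therefore has the form $R_{i-1}\oplus G(q)$ with $G(q)\subseteq G$.

Invariance means that $G(q)$ contains $\operatorname{Im}E(q)$, is $H(q)$-invariant and lies in $\ker F(q)$. Minimality then gives $G(q)=\sum_{j\ge0}\operatorname{Im}H(q)^jE(q)$. Since the subspaces $R_{i-1}\oplus G(q)$ span $R_i$, we obtain
$$FH^jE=0\ \text{ on }\mathbb P\ \text{ for all }j\ge0,\tag{5}$$
$$G=\sum_{q\in\mathbb P}\ \sum_{j\ge0}\operatorname{Im}H(q)^jE(q).\tag{6}$$

**Step 2: types 1 and 2.** Inequality (4) gives $\sigma\le2n$. If $d_i=1$, then by (5) the product of a nonzero entry of $F$ and a nonzero entry of $E$ vanishes on $\mathbb P$, so (C1) holds. If (C1) fails, we therefore have $d_i\ge2$ for $1\le i\le\sigma$, and $\sigma\le n$.

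From now on, assume that (C1) and (C2) fail. We say that an affine matrix has

- *row form* if it equals $v\psi$, where $v\neq0$ is a constant column and the row $\psi$ contains an independent pair;
- *column form* if it equals $\psi\phi$, where $\phi\neq0$ is a constant row and the column $\psi$ contains an independent pair.

These properties do not depend on the bases. No matrix has both: its images over all $q$ span a line in the first case, and at least a plane in the second.

**Step 3: if $d_i=2$, then $E$ has column form and $F$ has row form.** Each entry of $FE$ is a sum of two products of affine functions, hence a $2\times2$ affine determinant. It vanishes on $\mathbb P$ and (C2) fails, so $FE\equiv0$.

Let $(a,b)$ be a nonzero row of $F$, and suppose that $a,b$ are linearly dependent. Then the row is $\ell\phi$ with $\phi$ constant. Hence $\phi E\equiv0$ and $E=v\psi$, where $v$ spans $\ker\phi$. By (6), the line $\mathbb Rv$ is not invariant under every $H(q)$, so $\phi Hv\not\equiv0$. Now (5) with $j=1$ says that $\ell\cdot(\phi Hv)\cdot\psi$ vanishes on $\mathbb P$. This gives (C2), a contradiction.

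So $(a,b)$ is an independent pair. By (1), every column of $E$ is a constant multiple of $(-b,a)^\top$. By (1) again, every row of $F$ is a constant multiple of $(a,b)$.

**Step 4: the case where $d_i=3$ and $E$ has row form.** We claim that:

(i) if $F$ does not have row form, then (C4) holds;

(ii) if $F$ has column form, then (C3) holds.

Write $E=v\psi$, and let $(a,b)$ be an independent pair in $\psi$. By (5),
$$FH^jv=0\ \text{ on }\mathbb P\setminus Z(a,b)\ \text{ for all }j\ge0.\tag{7}$$
If $Fv$ had a nonzero entry $\ell$, then $a\ell$ would vanish on $\mathbb P$, giving (C1). So $Fv\equiv0$.

Extend $v$ to a basis $v,v_1,v_2$ of $G$, and write $Hv=\nu_0v+\nu_1v_1+\nu_2v_2$. By (6), $\nu_1$ and $\nu_2$ are not both zero. Moreover,
$$FHv=\nu_1Fv_1+\nu_2Fv_2.$$

Suppose first that $(\nu_1,\nu_2)$ is an independent pair. If $FHv\equiv0$, then $F$ has row form by (1), and there is nothing to prove. Otherwise, a nonzero entry of $FHv$ is a $2\times2$ affine determinant, and (7) gives (C4). In that case $F$ cannot have column form. If it did, this entry would be a product $\ell\ell'$ of affine functions, and $a\ell\ell'$ would vanish on $\mathbb P$, giving (C2).

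Suppose next that $\nu_1,\nu_2$ are linearly dependent. Choose the basis so that $\nu_2\equiv0$ and $\nu_1\not\equiv0$. By (7), $a\nu_1Fv_1$ vanishes on $\mathbb P$. Since (C2) fails, $Fv_1\equiv0$. Thus $F=\psi'\phi$, where $\psi'=Fv_2\not\equiv0$ and $\phi$ is the $v_2$-coordinate.

By (6), the span of $v$ and $v_1$ is not invariant under every $H(q)$, so $\mu=\phi Hv_1\not\equiv0$. We compute $FH^2v=\nu_1\mu\,\psi'$. By (7),
$$\mathbb P\subseteq Z(\nu_1\mu)\cup Z(a,b)\cup\{q\mid\psi'(q)=0\}.$$
Any nonzero entry of $\psi'$ now gives (C4). If $F$ has column form, then $\psi'$ contains an independent pair, which gives (C3).

**Step 5: counting.** Consider two successive occurrences $i<i'$ of the value 2 in $d_1,\dots,d_\sigma$. Call them a *cheap pair* if all entries strictly between them equal 3, and let $r$ be the number of cheap pairs. Between any other two successive occurrences there is an entry of at least 4. Together with (4), this gives
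$$3\sigma-1-r\le2n.\tag{8}$$

For a cheap pair, Step 3 shows that $F_i$ has row form and $F_{i'-1}$ has column form. Hence $i'-i\ge2$, and $r\le(\sigma-1)/2$. Then (8) gives $\sigma\le(4n+1)/5$.

If (C3) also fails, claim (ii) gives $i'-i\ge3$. Hence $r\le(\sigma-1)/3$ and $\sigma\le(3n+1)/4$.

If (C4) fails as well, claim (i) propagates the row form from $F_i$ to $F_{i'-1}$, which is impossible. Hence $r=0$ and $\sigma\le(2n+1)/3$. ∎

### C. Upper bound on the number of operating points

Let $I,I'$ be finite sets and let $f:I\times[k]^m\times I'\to\mathbb R$. The *support* of $f$ is the set of words $w\in[k]^m$ such that $f(x,w,y)\ne0$ for some $x,y$. For $0\le j\le m$, let $\mathcal H_j(f)$ be the matrix with entries $f(x,w'w'',y)$. Its rows are indexed by $(x,w')\in I\times[k]^j$ and its columns by $(w'',y)\in[k]^{m-j}\times I'$.

**Lemma 3 (Symmetric support).** *Suppose that the support of $f$ is nonempty, is invariant under all permutations of the alphabet $[k]$, and consists of words containing all $k$ letters. Then*
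$$\sum_{j=0}^m\operatorname{rank}\mathcal H_j(f)\ge2^k.$$

*Proof.* We use induction on $m$. The case $k=0$ is trivial, and it includes the case $m=0$. Let $k,m\ge1$.

Suppose that every word of the support still contains all letters after its first letter is deleted. Then $\tilde f((x,i),w,y)=f(x,iw,y)$ satisfies the hypotheses with $m-1$ in place of $m$. Since $\mathcal H_j(\tilde f)=\mathcal H_{j+1}(f)$, the claim follows by induction. The same argument applies to the last letter.

In the remaining case, the support contains a word whose first letter occurs only once, and a word whose last letter occurs only once. By symmetry, this letter may be taken to be $k$ in both words. For $w\in[k-1]^{m-1}$, define
$$f'(x,w,y)=f(x,kw,y),\qquad f''(x,w,y)=f(x,wk,y).$$
Both functions satisfy the hypotheses with $(k-1,m-1)$ in place of $(k,m)$.

Let $1\le j\le m-1$. In $\mathcal H_j(f)$, take first the rows in which $k$ occurs exactly once, as the first letter, and then the rows without $k$. Take first the columns without $k$, and then the columns in which $k$ occurs exactly once, as the last letter. Words without $k$ lie outside the support, so the resulting submatrix is
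$$\begin{bmatrix}\mathcal H_{j-1}(f')&*\\ 0&\mathcal H_j(f'')\end{bmatrix}.$$
Its rank is at least the sum of the ranks of its diagonal blocks.

In addition, $\mathcal H_0(f'')$ is a submatrix of $\mathcal H_0(f)$, and $\mathcal H_{m-1}(f')$ is a submatrix of $\mathcal H_m(f)$. Summing over $j$ and using the induction hypothesis gives the lower bound $2^{k-1}+2^{k-1}$. ∎

**Lemma 4.** *Let $\mathbb P$ be irreducible, and let $c$ be a nonzero series of size at most $2n+2$. Then $c$ is nonzero on a word with at most $\kappa(n)$ distinct letters whose number of switches is at most the number given in Theorem 1.*

*Proof.* Let $L$ be the least length of a word on which $c$ is nonzero. Let $V_j$ be the span of the vectors $M(q_m)\cdots M(q_1)z$ with $m\le j$. Put $V_{-1}=0$ and $X_j=V_j/V_{j-1}$ for $0\le j\le L$.

The matrix $M$ induces maps $X_j\to X_{j+1}$ for $j<L$, affine in $q$, and we let it act as zero on $X_L$. Since $\lambda$ vanishes on $V_{L-1}$, it induces a functional on $X_L$. We obtain a series $\bar c$ on $X_0\oplus\dots\oplus X_L$, of size at most $2n+2$. It equals $c$ on words of length $L$ and vanishes on all other words.

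By Lemma 2, $\bar c$ is nonzero on a word with at most the stated number of switches. Let $l_1,\dots,l_m$ be the lengths of its runs, and consider the polynomial
$$P(q_1,\dots,q_m)=\bar c(q_1^{l_1}\cdots q_m^{l_m}).$$
Let $k$ be the least number of distinct entries of a tuple in $\mathbb P^m$ at which $P$ is nonzero. It suffices to show that $k\le\kappa(n)$.

For $w\in[k]^m$, put $P_w(b_1,\dots,b_k)=P(b_{w_1},\dots,b_{w_m})$. Let $S$ be the set of those $w$ for which $P_w$ does not vanish identically on $\mathbb P^k$. This set is nonempty and invariant under permutations of $[k]$. By minimality of $k$, each of its words contains all $k$ letters.

Since $\mathbb P^k$ is irreducible, there is a point $b\in\mathbb P^k$ at which $\prod_{w\in S}P_w$ is nonzero. The function $f(w)=P_w(b)$, with $I$ and $I'$ singletons, then has support exactly $S$.

The matrix $\mathcal H_j(f)$ factors through $X_{l_1+\dots+l_j}$, and different values of $j$ give different indices. Lemma 3 yields
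$$2^k\le\sum_{j=0}^m\dim X_{l_1+\dots+l_j}\le2n+2.$$
Hence $k\le1+\lfloor\log_2(n+1)\rfloor=\kappa(n)$. ∎

Every tuple of points outside the zero set of one $P_w$, $w\in S$, gives a distinguishing word. This proves Remark 1.

### D. The extremal systems

Each example is constructed as one system and then split into two.

**Lemma 5 (Splitting).** *Let $(A,B,C)$ be an LPV-SSA on a space $X$. Let $J$ be a linear involution of $X$ that commutes with every $A(q)$ and has trace $0$ or $1$. Then the zero-state input-output function is the difference of those of two LPV-SSAs of dimensions $\lceil\frac12\dim X\rceil$ and $\lfloor\frac12\dim X\rfloor$.*

*Proof.* On the eigenspaces $X_\pm=\ker(J\mp I)$, take the systems $\big(A|_{X_\pm},\ \tfrac12(I\pm J)B,\ \pm C|_{X_\pm}\big)$. ∎

A *chain* is a sequence of affine matrices
$$\mathbb R\xrightarrow{U_0}X_1\xrightarrow{U_1}X_2\longrightarrow\cdots\longrightarrow X_T\xrightarrow{U_T}\mathbb R$$
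such that $\dim X_j=\dim X_{T+1-j}$ for all $j$, and $U_T(q_T)\cdots U_0(q_0)$ is a nonzero polynomial in $q_0,\dots,q_T$. Its *dimension* is $\sum_j\dim X_j$.

The layer $X_j$ *blocks* a point $q$ if $U_j(q)U_{j-1}(q)=0$. A *barrier* is a set of consecutive layers such that every $q\in\mathbb P$ is blocked by one of them.

**Lemma 6.** *If a chain of dimension at most $2n$ has $\sigma$ disjoint barriers, then $s_{\mathbb P}(n)\ge\sigma$.*

*Proof.* Let $X=X_1\oplus\dots\oplus X_T$. Let $U$ act as $U_j$ on $X_j$ for $j<T$, and as zero on $X_T$. List bases of $X_1,\dots,X_T$ in this order, and let $J$ reverse the list. Then $J$ is an involution of trace $0$ or $1$, and $JX_j=X_{T+1-j}$.

Put $A=U+JUJ$ and $B=U_0$. Let $C$ be $U_T$ on $X_T$ and zero on the other layers. The matrix $A$ commutes with $J$. The term $JUJ$ maps each layer into the preceding one and is zero on $X_1$. Therefore
$$h(q_0\cdots q_T)=U_T(q_T)\cdots U_0(q_0).$$
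This is nonzero at some points of $\mathbb P$, so the zero-state input-output function is nonzero by Lemma 1.

Now put
$$W_j(q)=X_1\oplus\dots\oplus X_{j-1}\oplus\operatorname{Im}U_{j-1}(q).$$
If $X_j$ blocks $q$, then $W_j(q)$ is $A(q)$-invariant, contains $\operatorname{Im}B(q)$ and lies in $\ker C(q)$. Moreover, $W_j(q)\subseteq W_{j'}(q')$ for all $q,q'$ whenever $j<j'$.

Let $p$ take the successive values $b_1,\dots,b_m$ with $m\le\sigma$. In the $i$th barrier, choose a layer $X_{j_i}$ that blocks $b_i$. By induction on $i$, the state stays in $W_{j_i}(b_i)$ during the $i$th piece, whatever the input. So the output is zero for all signals with at most $\sigma-1$ switches. Lemma 5 completes the proof. ∎

*Proof of Theorem 1.* The upper bounds follow from Lemmas 1 and 2. For the lower bounds, let $\sigma$ be the number in the table. By Lemma 6, it suffices to construct a chain of dimension at most $2n$ with $\sigma$ disjoint barriers.

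**Type 1.** Take $2n$ one-dimensional layers, and let the maps alternate between $\ell_1$ and $\ell_2$. Every layer is a barrier.

**Type 2.** If $\mathbb P\subseteq Z(\ell_1\ell_2\ell_3)$, take $2n$ one-dimensional layers and let the maps cycle through $\ell_1,\ell_2,\ell_3$. Any two consecutive layers form a barrier.

If $\mathbb P\subseteq Z(\det Q)$, take $n$ two-dimensional layers and let the maps alternate between $Q$ and its adjugate $\operatorname{adj}Q$. Their product is invertible at a point where $\det Q\ne0$. We can therefore replace the first map by one of its columns, and the last by one of its rows, so that the product stays nonzero. Every layer is a barrier.

**Building blocks for types 3–5.** A *gate* carrying an independent pair $(a,b)$ is a two-dimensional layer with incoming map $(a,b)^\top$ and outgoing map $(-b,a)$. Every gate is a barrier. We join successive gates by *links* of three kinds.

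- A *0-link* is a single one-dimensional layer.

- A *1-link* is available under (C3). It consists of three one-dimensional layers joined by $\ell_1,\ell_2$. One neighboring gate carries $(a,b)$ and the other carries $(a',b')$. At each $q\in\mathbb P$, one of the four maps touching these layers vanishes, so the link is a barrier.

- A *2-link* is available under (C4), and both neighboring gates carry $(a,b)$. In the first case of (C4), it consists of six one-dimensional layers joined by $\ell_1,\ell_2,\ell_3,\ell_2,\ell_1$. In the second case, permute rows and columns so that $Q_{11}\not\equiv0$. Then take layers of dimensions $1,2,2,1$, joined by $Qe_1$, $\operatorname{adj}Q$ and $e_1^\top Q$. In both cases the link has dimension 6, and each of its two halves is a barrier.

Take a sequence of gates and links that begins and ends with a gate. The product of its maps splits at the one-dimensional layers into nonzero factors. Indeed, a gate contributes $a(q')b(q)-b(q')a(q)\not\equiv0$, and $e_1^\top Q(\operatorname{adj}Q)Qe_1=Q_{11}\det Q\not\equiv0$.

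If the sequence has $r_i$ links of kind $i$, then it has
$$1+r_0+2r_1+3r_2\ \text{ disjoint barriers}\qquad\text{and}\qquad\text{dimension }\ 2+3r_0+5r_1+8r_2.$$
If at most one $r_i$ is odd, the links can be arranged symmetrically, and the sequence is a chain.

**Type 5.** Use the pair $(1,p_1)$ in all gates, and take $(r_0,r_1,r_2)=(\sigma-1,0,0)$. The dimension is $3\sigma-1\le2n$.

**Type 3.** Here 2-links are also available, with $\ell_3=a'$. Take
$$(r_0,r_1,r_2)=\begin{cases}(0,\ (\sigma-1)/2,\ 0)&\text{if $\sigma$ is odd},\\ (1,\ (\sigma-2)/2,\ 0)&\text{if }\sigma\equiv2\pmod4,\\ (0,\ (\sigma-4)/2,\ 1)&\text{if }\sigma\equiv0\pmod4.\end{cases}$$
Place the exceptional link, if there is one, in the middle, and alternate the two pairs across the 1-links. The dimension is $\lfloor5\sigma/2\rfloor\le2n$.

**Type 4.** We use the inequality $4\sigma\le3n+1$.

- If $\sigma=3j+1$, then $n\ge4j+1$. Take $(r_0,r_1,r_2)=(0,0,j)$, which has dimension $8j+2$.
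- If $\sigma=3j+2$, then $n\ge4j+3$. Take $(0,0,j+1)$, delete the two outer gates, and use the scalar $a$ as the first and the last map. Since $a$ vanishes on $Z(a,b)$, the other $3j+2$ barriers remain. The dimension is $8j+6$.
- If $\sigma=3j+3$, then $n\ge4j+4$. Take $(2,0,j)$, which has dimension $8j+8$. ∎

*Proof of Theorem 2.* **Part (a).** Consider the real Clifford algebra with anticommuting generators $\gamma_0,\dots,\gamma_k$, where
$$\gamma_1^2=\dots=\gamma_k^2=1,\qquad\gamma_0^2=(-1)^{k(k+1)/2}.$$
The ordered products $\gamma_S$, $S\subseteq\{0,\dots,k\}$, form a basis. The element $\omega=\gamma_0\cdots\gamma_k$ satisfies $\omega^2=1$.

Let $X$ be the span of the basis elements other than $1$ and $\omega$, and let $\Pi$ be the coordinate projection onto $X$. Put $v(q)=\gamma_0+\sum_{i=1}^kq^{(i)}\gamma_i$, where $q^{(i)}$ is the $i$th coordinate of $q$. Define an LPV-SSA on $X$ by
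$$A(q)x=\Pi(v(q)x),\qquad B(q)=v(q),\qquad C(q)x=\text{the coefficient of $\omega$ in }v(q)x.$$

Right multiplication by $\omega$ sends each $\gamma_S$ to plus or minus the complementary basis element. It commutes with $\Pi$ and with left multiplication. It therefore defines an involution of $X$ of trace zero that commutes with every $A(q)$. Since $\dim X=2^{k+1}-2$, Lemma 5 splits the system into two systems of dimension $2^k-1$.

A product of at most $k$ linear combinations of the generators has no $\omega$-component. So the scalars discarded by $\Pi$ do not contribute to $h(q_0\cdots q_k)$, and
$$h(q_0\cdots q_k)=\pm\det\begin{bmatrix}v(q_0)&\cdots&v(q_k)\end{bmatrix}\not\equiv0.$$
By Lemma 1, the two systems have different input-output functions.

Now let the range of $p$ lie in an affine subspace of dimension $k-1$. Then the elements $v(p(t))$ span a space $W$ of dimension at most $k$. Let $\mathcal A$ be the unital subalgebra generated by $W$. Since $ww'+w'w$ is a scalar for $w,w'\in W$, the algebra $\mathcal A$ is spanned by ordered products of distinct elements of a basis of $W$. Hence no element of $\mathcal A$ has an $\omega$-component.

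On $\mathcal A$, the projection $\Pi$ thus only subtracts a scalar. It follows that $\mathcal A\cap X$ is invariant under $A(p(t))$, contains $B(p(t))$ and lies in $\ker C(p(t))$ for all $t$. The zero-state output is zero, so the two systems agree along $p$.

Any $k$ points lie in an affine subspace of dimension $k-1$. Taking $k=\min\{n_p,\kappa(n)-1\}$, for which $2^k-1\le n$, gives the stated lower bound.

**Part (b).** Lemmas 1 and 4 show that $\mathcal P_{s_{\mathbb P}(n),\kappa(n)}$ is $n$-determining. A nonzero series is affine in each letter, so it is also nonzero on a word over an affine basis contained in $\mathbb P$. Hence $k_{\mathbb P}(n)\le n_p+1$, and this holds for every $\mathbb P$. Part (a) gives the matching lower bound.

**Part (c).** The upper bound follows from the previous paragraph and from $s_{\mathbb P}(n)\le2n$.

For the lower bound, let $\mathbb P=\{b_0,\dots,b_{n_p}\}$, and let $\beta_i$ be the affine function that equals 1 at $b_i$ and 0 at the other points. Take the chain with $2n$ one-dimensional layers and $U_j=\beta_{j\bmod(n_p+1)}$. Form the system in the proof of Lemma 6, whose input-output function is nonzero.

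A signal with fewer than $\min\{n_p+1,2n+1\}$ values omits some $b_i$ with $i\le2n$, so $U_i$ vanishes along it. If $i<2n$, the state stays in $X_1\oplus\dots\oplus X_i$. If $i=2n$, then $C(p(t))=0$. In both cases the output is zero, and Lemma 5 completes the proof. ∎

*Proof of Corollary 1.* Choose analytic functions $\psi_1,\dots,\psi_m$ on $\Omega$, with $m\ge1$, such that $1,\psi_1,\dots,\psi_m$ are linearly independent and their span contains all entries of the matrices of both systems. The two systems are then LPV-SSAs over $\mathbb P=\psi(\Omega)$.

This set is irreducible and contains an affine basis. It has type 2 or 5, so $s_{\mathbb P}(n)\le n$. Every piecewise-constant signal in $\mathbb P$ lifts to a signal in $\Omega$ with the same numbers of switches and values. Theorem 2(b) now gives the first claim.

For sharpness, apply Theorem 1 to the parabola $\{(\theta,\theta^2)\mid\theta\in\mathbb R\}$, which has type 2. Apply Theorem 2 to the curve $\{(\theta,\theta^2,\dots,\theta^n)\mid\theta\in\mathbb R\}$, for which $n_p+1=n+1\ge\kappa(n)$. ∎
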